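\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\rt}[1]{\textup{\textbf{#1}}}

\begin{document}

\title{Stable Channel Allocation:\\ Square-Root Dependence on the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ users share $K$ channels of unknown, user-dependent quality, a basic goal is to reach a configuration in which no two users wish to swap. Let $\Delta$ be the smallest gap between two mean rewards of the same user. Avner and Mannor gave a convergence time of order $K^2/\Delta^4$, and later methods for learning assignments lead to order $N/\Delta^2$, up to logarithms. We present a distributed algorithm that stabilizes with high probability in $\tilde O(\sqrt N/\Delta^2)$ time slots, including all signalling, without knowing $N$ or $\Delta$. For fully loaded networks and small failure probability $\delta$, a variant attains the optimal expected time $\Theta(\Delta^{-2}\log(1/\delta))$. We also prove that Pareto optimality requires $\tilde\Omega(N/\Delta^2)$ slots even with central control. Thus no method that learns a reward-maximizing, serial dictatorship or core assignment can match our bound.
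\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{U}{sers} of a shared network compete for information as well as for bandwidth. A user learns about a channel only by transmitting in it, and while she does so nobody else can. We study how long this delays the emergence of a stable allocation in a network with no central control.

\subsection{The CRN-MAB framework}
Cognitive radio networks (CRNs) are commonly modelled as multi-armed bandits (MABs) played by several users at once. For rewards that differ between users, Avner and Mannor \cite{AM} proposed to aim for a \emph{stable marriage configuration} (SMC), in which no two users would both gain from a swap. Their main theorem states that the CSM-MAB algorithm is in an SMC with probability $1-\delta$ after a time of order
\begin{align}\label{eq:AM}
 K^2/\Delta^4+K^3\log(1/\delta)+NK^3 .
\end{align}
This is their explicit formula evaluated at their recommended signalling probability $1/K$. The formula applies when $\delta$ exceeds a threshold polynomial in $\Delta/K$.

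The closest later work is by Darak and Hanawal \cite{DH}, who use narrowband radios and also allow moves to vacant channels. They report a time of $O(\Delta^{-2}+K^3\log(1/\delta))$. Their derivation requires $t\ge16K\Delta^{-2}\log t$, however, and by Theorem~\ref{thm:lower} below the reported expression cannot hold with an absolute constant. Another line of work learns the assignment of maximal total reward \cite{BL,Tib,BKMP,Shi}, which is in particular an SMC.

\subsection{Assignment problems}
Algorithms for matching markets also produce SMCs when they are run with a common priority order over the users, known as serial dictatorship. Over a horizon $T$, Kong and Li \cite{KL} obtain regret $O(K\log T/\Delta^2)$. Wang and Li \cite{WL} improve this to $O(N\log T/\Delta^2+K\log T/\Delta)$ for serial dictatorship, matching the lower bound of \cite{SBS}. Exact asymptotic regret coefficients are studied in \cite{Xu}, the identification of two-sided stable matchings in \cite{HRZ,AGD,PBJ}, and learning the core of a housing market in \cite{Lin}.

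For our problem, the benchmark is therefore $N/\Delta^2$ up to logarithms. This order is also reached by sampling $N$ channels in round-robin fashion and computing an SMC from the estimates. We know of no earlier analysis that establishes a smaller power of $N$.

\subsection{Our contribution}
Reward-maximizing, serial dictatorship and core assignments are all Pareto optimal. We show that an SMC is polynomially easier to learn than any Pareto optimal assignment. Write
\begin{align*}
 \cL\triangleq\ln\frac{N\log_2(2/\Delta)}{\delta}.
\end{align*}
Our results are:
\begin{itemize}
 \item A distributed algorithm that, with probability $1-\delta$, settles permanently in an SMC within $O\big(\Delta^{-2}(\cL+\sqrt{N\cL})\log^4N\big)$ slots (Theorem~\ref{thm:main}).
 \item A variant with expected time $O\big(\Delta^{-2}(\cL+\sqrt N\log^{9/2}N)\big)$, and a variant that does not take $\delta$ as input (Theorems~\ref{thm:mean} and~\ref{thm:any}).
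 \item Lower bounds (Theorem~\ref{thm:lower}). For $N=K$, an SMC requires $\Omega(\Delta^{-2}\log(1/\delta))$ slots, and Pareto optimality requires a further factor of $N/\log^2N$. For $K>N$, ruling out moves to vacant channels requires a further factor of $N$.
\end{itemize}
We do not determine whether the $\sqrt N$ term is necessary.

Several ingredients are borrowed. Counting swaps with a potential is the approach of \cite{AM}. We build our potential by an $\ell_1$ version of Allen-Zhu's recursive regularization \cite{AZ}. Balancing a global sampling step against a local search recalls the method of Aldous \cite{Ald}. We also use successive and median elimination \cite{EMM}, tree splitting \cite{Cap}, signalling of quantized estimates \cite{BP,Tib}, and the scheduling of samples by covering a graph with matchings, as in \cite{AGD}.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:alg} and~\ref{sec:analysis} describe and analyze the algorithm, and Section~\ref{sec:variants} treats its variants. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:disc} discusses limitations.

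\section{Model and Formulation}\label{sec:model}
We work in the static model of \cite{AM}. All constants hidden in $O(\cdot)$ are absolute, and $[N]=\{1,\dots,N\}$.

\subsection{System and users}
There are $K$ channels and $N$ users, with $2\le N\le K$. Time is slotted and synchronized. Users know $K$ and have private randomness, but have no identifiers and do not know $N$.

If user $n$ transmits alone in channel $k$, she observes a reward in $[0,1]$, drawn independently of the past from a fixed distribution with mean $\mu_{n,k}$. Users who collide receive nothing. As in \cite{AM}, we assume that
\begin{align*}
 \Delta\triangleq\min_n\min_{k\ne k'}|\mu_{n,k}-\mu_{n,k'}|>0 .
\end{align*}
The users do not know $\Delta$. Note that $\Delta\le1/(K-1)\le2/N$.

\subsection{Performance measures}
A \emph{configuration} $a=(a_1,\dots,a_N)$ assigns distinct channels to the users, so it is orthogonal by definition. The gain of user $n$ from swapping with user $m$ is $x_{n,m}\triangleq\mu_{n,a_m}-\mu_{n,a_n}$.

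\begin{definition}\label{def:smc}
A configuration is an SMC if there is no pair of users with $x_{n,m}>0$ and $x_{m,n}>0$.
\end{definition}

Since gains are nonzero, this is the definition in \cite{AM}. We will need a quantitative form of it. Define
\begin{align*}
 \theta(x,y)\triangleq\frac{\min(x,y)}{\max(|x|,|y|)}\in[-1,1],\qquad
 \sigma(a)\triangleq\max_{n\ne m}\theta(x_{n,m},x_{m,n}).
\end{align*}
We call $\theta(x_{n,m},x_{m,n})$ the \emph{score} of the pair $\{n,m\}$, and $\sigma(a)$ the score of $a$. A configuration is an SMC exactly when its score is negative.

\subsection{Limited coordination}
In each slot a user may transmit in one channel. At the same time she senses, for every channel, whether anybody transmits in it. There is no other means of communication, and slots spent on signalling count towards the convergence time.

\subsection{Goal}
Given $\delta\in(0,1)$, we seek a small $T(\delta)$ such that, with probability at least $1-\delta$, the users transmit according to one fixed SMC in every slot $t>T(\delta)$.

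\section{RSM-MAB algorithm}\label{sec:alg}
This section describes the Regularized Stable Marriage (RSM-MAB) algorithm, shown in Fig.~\ref{alg:main}. It uses only channels $1,\dots,N$, so until Section~\ref{sec:lower} a configuration is a permutation of $[N]$.

\subsection{Algorithm outline}
The algorithm runs in stages, each with a guess $\gamma$ for $\Delta$. In a stage, \rt{regularize} finds a configuration that nearly maximizes a certain potential. From there \rt{walk} performs swaps and lists the configurations it visits, and \rt{select} picks one of them. A final test decides whether to accept it.

\begin{figure}[ht]
\begin{algorithmic}[1]
 \STATE \rt{index\_users}; \ $h\gets\lceil\log_2N\rceil$
 \FOR{stages $i=1,2,\dots$}
  \STATE $\gamma\gets\gamma_i\triangleq2^{-i}/N$; \ $L\gets L_i\triangleq10h+2\ln(i/\delta)$
  \STATE $a\gets\rt{select}(\rt{walk}(\rt{regularize}))$
  \STATE $\hat\sigma\gets\rt{scan}(a,1/25,L_i)$
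  \IF{$\hat\sigma<-1/25$}
   \STATE accept $a$ and transmit in channel $a_n$ forever
  \ENDIF
 \ENDFOR
\end{algorithmic}
\caption{RSM-MAB as executed by user $n$}
\label{alg:main}
\end{figure}

Given $\gamma\le1/(2N)$ and $L\ge10h$, the routines use the parameters
\begin{align*}
 b=\max\{1,\sqrt{N/L}\},\qquad \lambda=\frac1{8h},\qquad \eta=\frac{\lambda}{56},\qquad \Lambda_q=64h+\frac{32L}{q}\quad(q\ge1),
\end{align*}
and $R$, the smallest power of two that is at least $256N/b$. Thus
\begin{align}\label{eq:params}
 b\le N,\qquad bL\le L+\sqrt{NL},\qquad R\le512\sqrt{NL},\qquad \log_2R\le h+9 .
\end{align}
The \emph{levels} are the numbers $r=2^h\gamma,2^{h-1}\gamma,\dots,\gamma$, taken in this order. All of them are at most $1$.

\subsection{Coordination protocol}
Only two routines access the channels. All other steps are computations on sensed data, with ties broken by a fixed rule, so every user obtains the same results.

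\subsubsection{\rt{index\_users}}
The users are divided into numbered groups, initially a single group. In each of $\lceil\log_2(K^2/\delta)\rceil$ rounds of two slots, every user tosses a fair coin. She transmits in the channel bearing her group's number, in the first slot on heads and in the second on tails. Everybody senses which half-groups are nonempty, and these become the new groups, numbered consecutively. At the end, a user takes her group's number as her index and the number of groups as $N$.

\subsubsection{$\rt{measure}(G,\omega,\Lambda)$}
Here $G\subseteq[N]^2$ is a commonly known set of (user, channel) entries, viewed as a bipartite graph of maximum degree $D$. By K\H{o}nig's edge colouring theorem, it is a union of $D$ matchings. Each matching is played for $\lceil4\Lambda/\omega^2\rceil$ slots. Every user rounds her new empirical means to the nearest multiple of $\omega$, obtaining estimates $\hmu_{n,k}$. All users then announce their estimates in parallel, with user $n$ encoding bits by transmission or silence in channel $n$.

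\subsection{Estimation routines}
\subsubsection{$\rt{scan}(a,\alpha,\Lambda)$}
This routine estimates scores. Initially all pairs of users are active. At each level $r$:
\begin{enumerate}
 \item[(i)] If some user belongs to more than $4r/\gamma$ active pairs, leave the loop.
 \item[(ii)] Call $\rt{measure}(G,\alpha r/8,\Lambda)$, where $G$ contains all $(n,a_n)$ and all $(n,a_m)$ with $\{n,m\}$ active. Put $\hat x_{n,m}=\hmu_{n,a_m}-\hmu_{n,a_n}$.
 \item[(iii)] Deactivate every active pair with $\max(|\hat x_{n,m}|,|\hat x_{m,n}|)\ge r/2$, and give it the estimated score $\theta(\hat x_{n,m},\hat x_{m,n})$.
\end{enumerate}
Pairs still active at the end get the estimated score $1$. The routine returns the largest estimated score $\hat\sigma$ and a pair attaining it.

\subsubsection{$\rt{survey}(a)$}
This routine estimates all means, with more precision for those close to a user's current mean. Initially all entries $(n,k)$ with $k\ne a_n$ are active. At each level $r$:
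\begin{enumerate}
 \item[(i)] If some user has more than $4r/\gamma$ active entries, leave the loop.
 \item[(ii)] \emph{Drop} every channel that has more than $b(r/\gamma)^2$ active entries, by deactivating these entries.
 \item[(iii)] Call $\rt{measure}(G,\eta r,L)$, where $G$ contains the active entries and all $(n,a_n)$.
 \item[(iv)] Deactivate every active entry with $|\hmu_{n,k}-\hmu_{n,a_n}|\ge r/2$.
\end{enumerate}
The routine returns the latest estimate of each entry. Steps (i) and (ii) do nothing at the first level, so every entry has an estimate.

\subsection{Search routines}
\subsubsection{\rt{regularize}}
Call $\rt{measure}([N]^2,N\gamma,L)$ and let $a^1$ maximize $\sum_n\hmu_{n,a_n}$. Then, for $j=1,\dots,2h$, let $\hmu$ be the output of $\rt{survey}(a^j)$, store $c^j_n=\hmu_{n,a^j_n}$, and let $a^{j+1}$ be a maximum weight perfect matching for the weights
\begin{align}\label{eq:weights}
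 \hat w_{n,k}=\hmu_{n,k}-\lambda\sum_{l=1}^j|\hmu_{n,k}-c^l_n| .
\end{align}
Return $a^{2h+1}$.

\subsubsection{$\rt{walk}(a)$}
Let $\psi(x,y)\triangleq x+y-(|x|+|y|)/4$. Repeat the following step $R$ times, and return the resulting list.
\begin{enumerate}
 \item[(i)] Append $a$ to the list, and let $\{n,m\}$ be the pair returned by $\rt{scan}(a,1/10,\Lambda_R)$.
 \item[(ii)] Call $\rt{measure}(\{n,m\}\times\{a_n,a_m\},\gamma/80,\Lambda_R)$. If the new estimates satisfy $\psi(\hat x_{n,m},\hat x_{m,n})\ge\gamma/8$, swap $a_n$ and $a_m$.
\end{enumerate}

\subsubsection{$\rt{select}(\text{list})$}
Let $\alpha_0=1/(20\log_2R)$. While the list has length $q>1$, apply $\rt{scan}(\cdot,\alpha_0,\Lambda_q)$ to each item, treating repetitions separately, and keep the $q/2$ items with the smallest $\hat\sigma$. Return the last remaining item.

\section{Analysis of RSM-MAB}\label{sec:analysis}
Our main result is the following.

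\begin{thm}\label{thm:main}
Let $2\le N\le K$, $\Delta>0$ and $\delta\in(0,1)$, and suppose that all users apply RSM-MAB. With probability at least $1-\delta$, they transmit according to one fixed SMC in all slots $t>T(\delta)$, where
\begin{align*}
 T(\delta)=O\left(\frac{\big(\cL+\sqrt{N\cL}\big)\log^4N}{\Delta^2}\right),\qquad \cL=\ln\frac{N\log_2(2/\Delta)}{\delta}.
\end{align*}
\end{thm}

We deal first with orthogonality and then with stability.

\subsection{Orthogonality}
\begin{prop}\label{prop:init}
The routine \rt{index\_users} takes $O(\log(K/\delta))$ slots. With probability at least $1-\delta/2$, it gives the users the indices $1,\dots,N$ and the correct value of $N$. In that case no collision occurs afterwards.
\end{prop}
\begin{IEEEproof}
There are never more than $N\le K$ groups, so each has a channel. Two users end in the same group only if all their coins agree, which has probability at most $\delta/K^2$. There are at most $K^2/2$ pairs of users. Once the indices are distinct, in every slot the users either play a commonly known matching or signal in their own channels.
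\end{IEEEproof}

In the rest of the analysis, the users are named by these indices.

\subsection{Stability and potential}
Let $a^1,\dots,a^{2h}$ be the configurations computed by \rt{regularize}. Our potential is
\begin{align}\label{eq:pot}
 \Phi(a)\triangleq\sum_nu_n(\mu_{n,a_n}),\qquad u_n(v)\triangleq v-\lambda\sum_{l=1}^{2h}|v-\mu_{n,a^l_n}| .
\end{align}
Since $2h\lambda=1/4$, we have $u_n(v+x)-u_n(v)\ge x-|x|/4$. Hence, if $a'$ results from $a$ by a swap between $n$ and $m$, then
\begin{align}\label{eq:swap}
 \Phi(a')-\Phi(a)\ge\psi(x_{n,m},x_{m,n}).
\end{align}
The proof rests on three observations, stated here without logarithmic factors.
\begin{enumerate}
 \item A pair's score is hard to estimate only if \emph{both} gains are small. Each user belongs to few such pairs, so no channel is congested and a scan takes time $1/\gamma^2$.
 \item A survey can meet congested channels, but they are few. In time $b/\gamma^2$, we can maximize $\Phi$ to within $N\gamma/b$.
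 \item About $N/b$ swaps then remain, each costing one scan. The two costs balance at $b=\sqrt N$.
\end{enumerate}

The lemmas below make this precise, and are proved in Appendix~\ref{app:proofs}. Every call uses fresh samples, so the probability bounds hold conditionally on the history before the call. The time bounds hold for all outcomes, whether or not $\gamma\le\Delta$. A call to \rt{measure} is \emph{accurate} if all its errors are at most $\omega$. A call to another routine is accurate if all its calls to \rt{measure} are.

\begin{lem}\label{lem:measure}
Let $0<\omega\le1$ and $\Lambda\ge10h$. Then $\rt{measure}(G,\omega,\Lambda)$ takes $O(D\Lambda/\omega^2)$ slots, and for all $z\ge1$,
\begin{align*}
 \PP\Big\{\max_{(n,k)\in G}|\hmu_{n,k}-\mu_{n,k}|>z\omega\Big\}\le e^{-7h}e^{-\Lambda z^2}.
\end{align*}
\end{lem}

\begin{lem}\label{lem:scan}
Let $0<\alpha\le1$ and $\Lambda\ge10h$. Then $\rt{scan}(a,\alpha,\Lambda)$ takes $O(\Lambda/(\alpha\gamma)^2)$ slots and is accurate with probability at least $1-e^{-\Lambda}$. If it is accurate, then $\sigma(a)\le\hat\sigma+\alpha$. If in addition $\gamma\le\Delta$, then every pair's score is estimated to within $\alpha$.
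\end{lem}

\begin{lem}\label{lem:survey}
The routine $\rt{survey}(a)$ takes $O(h^3bL/\gamma^2)$ slots. If it is accurate and $\gamma\le\Delta$, then there are numbers $\rho_k\ge0$ with $\sum_k\rho_k\le8\eta hN\gamma/b$ such that, for all $n$ and all $k\ne a_n$,
\begin{align*}
 |\hmu_{n,a_n}-\mu_{n,a_n}|\le\eta\gamma,\qquad
 |\hmu_{n,k}-\mu_{n,k}|\le4\eta|\mu_{n,k}-\mu_{n,a_n}|+\rho_k .
\end{align*}
\end{lem}

\begin{lem}\label{lem:reg}
The routine \rt{regularize} takes $O(h^4bL/\gamma^2)$ slots. If $\gamma\le\Delta$, then with probability at least $1-e^{-L}$ its output $a$ satisfies
\begin{align}\label{eq:near}
 \max_{a'}\Phi(a')-\Phi(a)\le2N\gamma/b .
\end{align}
\end{lem}

\begin{lem}\label{lem:walk}
The routine $\rt{walk}(a)$ takes $O((hR+L)/\gamma^2)$ slots. If $\gamma\le\Delta$ and \eqref{eq:near} holds, then with probability at least $1-e^{-L}$ at most $R/4$ items of its list have a score above $-1/5$.
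\end{lem}

\begin{lem}\label{lem:select}
On a list of length $R$, \rt{select} takes $O(h^3(R+L)/\gamma^2)$ slots. Suppose that $\gamma\le\Delta$ and that at most $R/4$ items have a score above $-1/5$. Then with probability at least $1-(h+9)e^{-L}$, the output has score at most $-1/10$.
\end{lem}

\subsection{Proof of Theorem~\ref{thm:main}}
\subsubsection{The length of a stage}
By Lemmas~\ref{lem:scan} and \ref{lem:reg}--\ref{lem:select} and by \eqref{eq:params}, stage $i$ takes $O(W_i)$ slots, where
\begin{align}\label{eq:W}
 W_i\triangleq h^4\big(L_i+\sqrt{NL_i}\big)/\gamma_i^2,\qquad W_{i+1}\ge4W_i .
\end{align}

\subsubsection{Only an SMC is accepted}
The probability that the final scan of some stage is inaccurate is at most
\begin{align*}
 \sum_{i\ge1}e^{-L_i}\le e^{-10}\delta^2\sum_{i\ge1}i^{-2}\le\delta/4 .
\end{align*}
If an accurate scan accepts $a$, then $\sigma(a)\le\hat\sigma+1/25<0$, so $a$ is an SMC. This holds for every value of $\gamma$.

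\subsubsection{A stage with $\gamma\le\Delta$ accepts}
By Lemmas~\ref{lem:reg}--\ref{lem:select}, the candidate $a$ of such a stage satisfies
\begin{align}\label{eq:search}
 \PP\{\sigma(a)>-1/10\}\le(h+11)e^{-L}\le e^{-L/2},
\end{align}
where we used $L\ge10h$. For $L=L_i$ this is at most $\delta/4$. If $\sigma(a)\le-1/10$ and the final scan is accurate, then $\hat\sigma\le-1/10+1/25<-1/25$, so $a$ is accepted.

\subsubsection{Combining the bounds}
Let $i^*$ be the first index with $\gamma_{i^*}\le\Delta$. Proposition~\ref{prop:init} and the last two steps show that, with probability at least $1-\delta$, an SMC is accepted by the end of stage $i^*$.

Since $\gamma_1=1/(2N)\ge\Delta/4$, we have $\gamma_{i^*}\ge\Delta/4$. Hence $i^*\le\log_2(2/\Delta)$ and $L_{i^*}=O(\cL)$. By \eqref{eq:W}, the first $i^*$ stages take
\begin{align*}
 O(W_{i^*})=O\big(h^4(\cL+\sqrt{N\cL})/\Delta^2\big)
\end{align*}
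slots. This also covers \rt{index\_users}, because $K\le1+1/\Delta$. \hfill\IEEEQED

\section{Variants of RSM-MAB}\label{sec:variants}
\subsection{Expected convergence time}
Correctness depends only on the final scan of each stage, so the search may be run at low confidence.

\begin{thm}\label{thm:mean}
Run the search routines with $L=10h$, keeping $L_i$ in the final scan. With probability at least $1-\delta$, the users accept an SMC. Conditionally on the success of \rt{index\_users}, the expected time until acceptance is
\begin{align*}
 O\left(\frac{\cL+\sqrt N\log^{9/2}N}{\Delta^2}\right).
\end{align*}
\end{thm}
\begin{IEEEproof}
Stage $i$ now takes $O((L_i+\sqrt Nh^{9/2})/\gamma_i^2)$ slots. By \eqref{eq:search} and Lemma~\ref{lem:scan}, every stage $i\ge i^*$ accepts with conditional probability at least $1-e^{-5}-e^{-10}>7/8$. Stage $i^*+m$ is therefore reached with probability at most $8^{-m}$. It has $\gamma_{i^*+m}^{-2}\le16\cdot4^m/\Delta^2$ and $L_{i^*+m}\le L_{i^*}+2m$. Summing over the stages gives the time bound, and shows that acceptance occurs almost surely. The probability of accepting a configuration that is not an SMC is bounded as before.
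\end{IEEEproof}

\subsection{Unknown confidence level}
The guarantee in \cite{AM} is stated for all $\delta$ at once. It concerns a \emph{current configuration}, which the users leave temporarily in order to signal. To obtain a guarantee of this form, we assume that users detect their own collisions, as the start-up phase of \cite{AM} also requires.

After each round of \rt{index\_users}, all users transmit in their group's channel. In one more slot, those who collided transmit in channel $1$. The routine ends when this slot is silent, so its result is always correct.

From then on, even slots are used to transmit in the current configuration, initially $a_n=n$. Odd slots are used for \emph{tasks} $(i,j)$, where $i,j\ge1$. Task $(i,j)$ runs stage $i$ with $\delta_j=\exp(-2^j)$ in place of $\delta$, and acceptance does not end the algorithm. Let $W_{i,j}$ be the corresponding value of \eqref{eq:W}. Tasks are run in increasing order of $j^2W_{i,j}$. An accepted configuration becomes current if its $j$ exceeds that of all earlier acceptances.

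\begin{thm}\label{thm:any}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, the current configuration is an SMC in all slots after time
\begin{align*}
 O\left(\frac{\big(\cL+\sqrt{N\cL}\big)\log^4N}{\Delta^2}\Big(\ln\ln\frac{16}{\delta}\Big)^2\right).
\end{align*}
\end{thm}
\begin{IEEEproof}
With probability at least $1-\delta/2$, indexing ends within $O(\log(K/\delta))$ slots. Let $j\ge1$ be minimal with $\delta_j\le\delta$, and put $X=j^2W_{i^*,j}$. For each $j'$, the tasks $(i,j')$ with $j'^2W_{i,j'}\le X$ take $O(X/j'^2)$ slots in total, by \eqref{eq:W}. Task $(i^*,j)$ thus ends within $O(X)$ further slots. This has the stated order, since $\ln(1/\delta_j)=O(\cL)$ and $j=O(\ln\ln(16/\delta))$.

By \eqref{eq:search}, the search in this task fails with probability at most $\delta/4$. Some final scan with $j'\ge j$ is inaccurate with probability at most $e^{-10}\sum_{j'\ge j}\sum_i\delta_{j'}^2/i^2\le\delta/4$. Outside these events, task $(i^*,j)$ accepts. From then on the current configuration is one that was accepted by an accurate scan.
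\end{IEEEproof}

\section{Lower bounds}\label{sec:lower}
We now allow central control and knowledge of $N$ and $\Delta$. An algorithm outputs a configuration at an almost surely finite stopping time $\tau$; a deterministic time $T(\delta)$ is a special case. A configuration is \emph{Pareto optimal} if no other configuration is at least as good for every user. Let $\mathcal M$ be the class of instances with independent Bernoulli rewards, means in $[1/4,3/4]$ and gap at least $\Delta$.

\begin{thm}\label{thm:lower}
Let $\Delta\le1/(4K)$, $\delta<1/4$ and $T_0=\ln(1/(4\delta))/(100\Delta^2)$. Suppose that on every instance in $\mathcal M$, the output has the property below with probability at least $1-\delta$. Then the corresponding bound holds on some instance in $\mathcal M$.
\begin{enumerate}
 \item[(a)] If $N=K$ and the output is an SMC, then $\EE\tau\ge T_0$.
 \item[(b)] If $N=K=2^h$ and the output is Pareto optimal, then $\EE\tau\ge NT_0/(h+1)^2$.
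 \item[(c)] If $N<K$ and no user prefers a vacant channel to her own, then $\EE\tau\ge NT_0$.
\end{enumerate}
\end{thm}

By (a), Theorem~\ref{thm:mean} is optimal up to a constant factor when $N=K$, $\Delta\le1/(4K)$ and $\ln(1/(4\delta))\ge\sqrt N\log_2^{9/2}N+\ln\ln(1/\Delta)$. By (b), for constant $\delta$ and $\Delta=1/(4N)$, every algorithm that learns a Pareto optimal configuration is slower than RSM-MAB by a factor of $\tilde\Omega(\sqrt N)$ in the worst case.

\begin{IEEEproof}
Let $S_{n,k}$ count the collision-free samples of channel $k$ by user $n$ up to time $\tau$. Every row and column of $S$ sums to at most $\tau$. Let $\mathrm{kl}$ denote the binary relative entropy. For an event $A$ determined at time $\tau$, the change of measure inequality \cite[Lemma~1]{KCG} states that
\begin{align*}
 \sum_{n,k}\EE_\mu[S_{n,k}]\,\mathrm{kl}(\mu_{n,k},\mu'_{n,k})\ge\mathrm{kl}\big(\PP_\mu(A),\PP_{\mu'}(A)\big).
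\end{align*}
We have $p\ln(1/q)-\ln2\le\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Therefore, if $\mu,\mu'\in\mathcal M$, $\PP_\mu(A)\ge1/2$ and $\PP_{\mu'}(A)\le\delta$, then
\begin{align}\label{eq:com}
 \sum_{n,k}\EE_\mu[S_{n,k}](\mu_{n,k}-\mu'_{n,k})^2\ge\frac3{32}\ln\frac1{4\delta}\ge8\Delta^2T_0 .
\end{align}

\emph{Part (a).} We use single-peaked preferences, for which stability under swaps is known to imply Pareto optimality \cite{BMRS}. For a permutation $p$, let $\mu_{n,k}=3/4-\Delta f(k-p_n)$, where $f(u)=2u-1$ for $u>0$ and $f(u)=-2u$ otherwise. This instance is in $\mathcal M$, and user $n$ has her peak at $p_n$.

The only SMC is $p$. Indeed, if $a\ne p$, order the users with $a_n\ne p_n$ by their channels. The first has her peak to her right and the last to her left. So there are two consecutive ones, $n$ and $m$, with $a_n<a_m$, $p_n>a_n$ and $p_m<a_m$. Their peaks are also occupied by misplaced users, which forces $p_n\ge a_m$ and $p_m\le a_n$. Both gain by swapping.

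Let $\mu$ correspond to the identity and $\mu'$ to the transposition of $1$ and $2$. They differ in two rows, by at most $2\Delta$ per entry. With $A$ the event that the output is the identity, \eqref{eq:com} gives $8\Delta^2\EE_\mu\tau\ge8\Delta^2T_0$.

\emph{Part (b).} Identify the users with the leaves of a complete binary tree of depth $h$, and $N-1$ of the channels with its internal nodes. Call the last channel $*$. Under $\mu$, each user ranks her $h$ ancestors first, from her parent up to the root, then $*$, and then the rest in any order. Her means in this order are $1/2,1/2-\Delta,1/2-2\Delta,\dots$.

We may assume $\EE_\mu\tau<\infty$. Fewer than $N/2$ users $m$ have $\EE_\mu S_{m,*}>2\EE_\mu\tau/N$, and at most one user receives $*$ with probability above $1/2$. Choose a user $m$ of neither kind. Obtain $\mu'$ by raising $\mu_{m,*}$ to $1/2+\Delta$, a change of $(h+1)\Delta$.

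We claim that under $\mu'$, every Pareto optimal configuration gives $*$ to $m$. With strict preferences, every such configuration arises by letting the users choose, in some order, their best remaining channel \cite{AS}. Suppose that $n\ne m$ chooses $*$. Then $m$ does not precede $n$, and every user who precedes $n$ takes one of her own ancestors.

Let $u$ be $n$ or a user who precedes $n$. We show by induction on $j$ that if $u$ finds her first $j$ ancestors taken, then all other leaves below her $j$th ancestor $v$ chose before her and took nodes in the subtree of $v$. For $j=0$ there is nothing to prove. For $j\ge1$, the node $v$ was taken by a leaf $u'$ below it. By the induction hypothesis for $u$, the other leaves in her child subtree of $v$ took nodes strictly below $v$. So $u'$ lies in the other child subtree. Since $u'$ found her first $j-1$ ancestors taken, the induction hypothesis for $u'$ covers the remaining leaves.

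Taking $u=n$ and $j=h$ shows that $m$ precedes $n$, a contradiction. This proves the claim. With $A$ the event that $m$ does not receive $*$, \eqref{eq:com} gives $(2\EE_\mu\tau/N)(h+1)^2\ge8T_0$.

\emph{Part (c).} Let user $n$ rank channel $n$ first and channel $K$ second, again with means $1/2,1/2-\Delta,\dots$. The required property forces channels $1,\dots,N$ to be occupied, so $K$ is vacant. Choose $m$ with $\EE_\mu S_{m,K}\le\EE_\mu\tau/N$, and obtain $\mu'$ by raising $\mu_{m,K}$ to $1/2+\Delta$. Under $\mu'$ the property forces $K$ to be occupied. With $A$ the event that $K$ is vacant, \eqref{eq:com} gives $4\EE_\mu\tau/N\ge8T_0$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
We have reduced the time needed to reach an SMC from \eqref{eq:AM}, and from the later benchmark $\tilde O(N/\Delta^2)$, to $\tilde O(\sqrt N/\Delta^2)$. The gain is specific to stability under swaps: by Theorem~\ref{thm:lower}, it is lost if longer trading cycles or moves to vacant channels must also be excluded.

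The result is most meaningful for fully loaded networks, which have no vacant channels. For $K>N$ our algorithm satisfies Definition~\ref{def:smc} but ignores $K-N$ channels, whereas the algorithms of \cite{AM,DH} explore them. Our users also signal quantized estimates, which reveal more than the flags of \cite{AM}, and during learning they follow the protocol even when it lowers their reward. The constants and logarithmic factors are large, and we make no claim of an advantage in small networks.

The main open question concerns constant $\delta$ and $N=K$. In that case the optimal time lies between $\Omega(1/\Delta^2)$ and $\tilde O(\sqrt N/\Delta^2)$. Lemma~\ref{lem:scan} shows that the score of a given configuration can be estimated in $\tilde O(1/\Delta^2)$ slots, so any remaining difficulty lies in the search. Arrivals and departures of users are also left open.

\appendices
\section{Proofs of lemmas from Section~\ref{sec:analysis}}\label{app:proofs}
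We will use the following consequence of the definition of $\Delta$. If $\gamma\le\Delta$, then for every user $n$ and every $r>0$,
\begin{align}\label{eq:pack}
 \big|\{k\ne a_n:\ |\mu_{n,k}-\mu_{n,a_n}|\le2r\}\big|\le4r/\gamma .
\end{align}

\subsection{Proof of Lemma~\ref{lem:measure}}
Sampling takes $D\lceil4\Lambda/\omega^2\rceil$ slots, and announcing takes $D\lceil\log_2(2+1/\omega)\rceil$ slots. Both are $O(D\Lambda/\omega^2)$.

Rounding changes a value by at most $\omega/2$. An error above $z\omega$ therefore requires the empirical mean to deviate by more than $z\omega/2$. By Hoeffding's inequality this has probability at most $2e^{-2\Lambda z^2}$. A union bound over at most $N^2$ entries completes the proof, since $2N^2e^{-\Lambda z^2}\le2^{3h}e^{-10h}\le e^{-7h}$.

\subsection{Proof of Lemma~\ref{lem:scan}}
At level $r$, user $m$ samples only her own channel and those of her active partners. Likewise, channel $a_m$ is sampled only by $m$ and her active partners. By step (i), the degree of $G$ is at most $4r/\gamma+1$. Level $r$ thus takes $O(\Lambda/(\alpha^2\gamma r))$ slots, and the sum over levels is $O(\Lambda/(\alpha\gamma)^2)$. There are at most $h+1\le e^{7h}$ calls to \rt{measure}, which gives the probability bound.

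Suppose that the scan is accurate, so gains are estimated to within $\alpha r/4$ at level $r$. Consider a pair deactivated at this level, with gains $x,y$. Put $u=\min(x,y)$ and $v=\max(|x|,|y|)$, and define $\hat u,\hat v$ from the estimates in the same way. Since $|u/v|\le1$ and $\hat v\ge r/2$,
\begin{align*}
 \Big|\frac{\hat u}{\hat v}-\frac uv\Big|=\frac{|(\hat u-u)-(u/v)(\hat v-v)|}{\hat v}\le\frac{\alpha r/2}{r/2}=\alpha .
\end{align*}
A pair that is never deactivated gets the largest possible score. Hence $\sigma(a)\le\hat\sigma+\alpha$.

Now let $\gamma\le\Delta$. A pair that remains active after level $r$ has both gains below $r/2+r/4<r$ in absolute value. By \eqref{eq:pack}, step (i) does not end the loop at the next level. It does not do so at the first level either, because $N\le2^h$. No pair remains active after level $\gamma$, so all scores are estimated to within $\alpha$.

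\subsection{Proof of Lemma~\ref{lem:survey}}
By steps (i) and (ii), the degree of $G$ at level $r$ is at most $5b(r/\gamma)^2$. Each of the $h+1$ levels therefore takes $O(bL/(\eta\gamma)^2)=O(h^2bL/\gamma^2)$ slots.

Suppose that the survey is accurate and $\gamma\le\Delta$. Write $g_{n,k}=|\mu_{n,k}-\mu_{n,a_n}|$. At level $r$, this quantity is estimated to within $2\eta r\le r/4$. An entry that remains active after level $r$ thus has $g_{n,k}<r$. As in the previous proof, step (i) never ends the loop, and no entry is active at the end. The entries $(n,a_n)$ are measured at level $\gamma$, so their errors are at most $\eta\gamma$.

An entry deactivated in step (iv) of level $r$ has $g_{n,k}\ge r/4$. Its error is at most $\eta r\le4\eta g_{n,k}$.

If channel $k$ is dropped at level $r$, put $\rho_k=2\eta r$. The entries it loses were last measured at level $2r$, so their errors are at most $\rho_k$. Put $\rho_k=0$ for channels that are never dropped. At most $4Nr/\gamma$ entries are active at the start of level $r$, so at most $4N\gamma/(br)$ channels are dropped there. They contribute at most $8\eta N\gamma/b$ to $\sum_k\rho_k$. Channels are dropped at no more than $h$ levels, which completes the proof.

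\subsection{Proof of Lemma~\ref{lem:reg}}
The first call to \rt{measure} takes $O(L/(N\gamma^2))$ slots, and the $2h$ surveys take $O(h^4bL/\gamma^2)$ slots. There are at most $1+2h(h+1)\le e^{7h}$ calls to \rt{measure}, so all are accurate with probability at least $1-e^{-L}$. Assume this, and let $\gamma\le\Delta$. Define
\begin{align*}
 d(a,a')=\sum_n|\mu_{n,a_n}-\mu_{n,a'_n}|,\qquad
 \Phi_j(a)=\sum_n\mu_{n,a_n}-\lambda\sum_{l=1}^jd(a,a^l),\qquad
 \epsilon_j=\max_a\Phi_{j-1}(a)-\Phi_{j-1}(a^j).
\end{align*}
Then $\Phi_{2h}=\Phi$, and we must bound $\epsilon_{2h+1}$. The first call has errors of at most $N\gamma$, so $\epsilon_1\le2N^2\gamma$.

Fix $1\le j\le2h$. Let $w_{n,k}$ be the weight \eqref{eq:weights} with all estimates replaced by true means, so that $\Phi_j(a)=\sum_nw_{n,a_n}$. Since $j\lambda\le1/4$ and each $c^l_n$ has an error of at most $\eta\gamma$,
\begin{align*}
 |\hat w_{n,k}-w_{n,k}|\le\tfrac54|\hmu_{n,k}-\mu_{n,k}|+\tfrac14\eta\gamma .
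\end{align*}
Put $H(a)=\Phi_j(a)-\Phi_j(a^j)$ and $\hat H(a)=\sum_n(\hat w_{n,a_n}-\hat w_{n,a^j_n})$. A user with $a_n=a^j_n$ contributes nothing to $\hat H(a)-H(a)$. For any other user, $g=|\mu_{n,a_n}-\mu_{n,a^j_n}|$ is at least $\gamma$. By Lemma~\ref{lem:survey}, her contribution is at most
\begin{align*}
 \tfrac54(4\eta g+\rho_{a_n})+\tfrac54\eta\gamma+\tfrac12\eta\gamma\le7\eta g+\tfrac54\rho_{a_n}
\end{align*}
in absolute value. A configuration uses each channel once, and $7\eta=\lambda/8$. Therefore
\begin{align}\label{eq:Herr}
 |\hat H(a)-H(a)|\le\frac\lambda8\,d(a,a^j)+\beta,\qquad \beta\triangleq\frac{10\eta hN\gamma}{b}\le\frac{N\gamma}{40b}.
\end{align}

The newest regularizer bounds the distance in \eqref{eq:Herr}. Indeed,
\begin{align*}
 H(a)=\Phi_{j-1}(a)-\Phi_{j-1}(a^j)-\lambda d(a,a^j)\le\epsilon_j-\lambda d(a,a^j),
\end{align*}
so $|\hat H(a)-H(a)|\le(\epsilon_j-H(a))/8+\beta$ for every $a$.

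Let $a^*$ maximize $H$. Then $H(a^*)\ge0$ and $H(a^{j+1})=H(a^*)-\epsilon_{j+1}\ge-\epsilon_{j+1}$. Since $a^{j+1}$ maximizes $\hat H$,
\begin{align*}
 \epsilon_{j+1}\le\big[H(a^*)-\hat H(a^*)\big]+\big[\hat H(a^{j+1})-H(a^{j+1})\big]
 \le\frac{\epsilon_j}8+\frac{\epsilon_j+\epsilon_{j+1}}8+2\beta .
\end{align*}
Thus $\epsilon_{j+1}\le\frac27\epsilon_j+\frac{16}7\beta$. Iterating, and using $N^2\le4^h$ and $b\le N$, we obtain
\begin{align*}
 \epsilon_{2h+1}\le2\Big(\frac{16}{49}\Big)^h\gamma+\frac{16}5\beta\le\gamma+\frac{N\gamma}b\le\frac{2N\gamma}b .
\end{align*}

\subsection{Proof of Lemma~\ref{lem:walk}}
Write $\Lambda=\Lambda_R$. Each step takes $O(\Lambda/\gamma^2)$ slots, and $R\Lambda=O(hR+L)$.

Let $I_t$ be the indicator that the scan in step $t$ is inaccurate. Let $z_t\gamma/80$ be the largest error in part (ii) of that step. Put $Z_t=z_t$ if $z_t>1$, and $Z_t=0$ otherwise. The function $\psi$ is $\frac54$-Lipschitz in each argument, so it is estimated to within $z_t\gamma/16$.

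By \eqref{eq:swap}, a swap in step $t$ changes $\Phi$ by at least $\gamma/8-z_t\gamma/16\ge(1-Z_t)\gamma/16$. The total change is at most $2N\gamma/b$, by \eqref{eq:near}. The number of swaps is therefore at most
\begin{align*}
 32N/b+\sum_tZ_t\le R/8+\sum_tZ_t .
\end{align*}

Consider a step with $\sigma(a)>-1/5$ and $I_t=Z_t=0$. By Lemma~\ref{lem:scan}, the returned pair has score at least $\sigma(a)-1/5>-2/5$. Let $v\ge\gamma$ be the larger absolute value of its two gains. One gain equals $v$ and the other is at least $-2v/5$. Hence $\psi\ge3v/4-v/2\ge\gamma/4$. The estimate of $\psi$ is then at least $3\gamma/16$, and the swap is made.

So every step with $\sigma(a)>-1/5$ either makes a swap or has $I_t+Z_t\ge1$. The number of such steps is at most $R/8+Y$, where $Y=\sum_t(I_t+2Z_t)$.

It remains to bound $Y$. Given the history before the scan, $\EE e^{\Lambda I_t/4}\le1+e^{-3\Lambda/4}\le2$. Given the history before part (ii), Lemma~\ref{lem:measure} yields $\PP\{Z_t>u\}\le e^{-\Lambda\max(1,u)^2}\le e^{-\Lambda u}$ for all $u\ge0$, so $\EE e^{\Lambda Z_t/2}\le2$. Successive conditioning gives $\EE e^{\Lambda Y/4}\le4^R$. By Markov's inequality,
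\begin{align*}
 \PP\{Y>R/8\}\le4^Re^{-\Lambda R/32}=4^Re^{-2hR-L}\le e^{-L}.
\end{align*}

\subsection{Proof of Lemma~\ref{lem:select}}
A round with $q$ items takes $O(q\Lambda_q/(\alpha_0\gamma)^2)=O(h^2(hq+L)/\gamma^2)$ slots. Summing over $q=R,R/2,\dots,2$ gives the time bound.

As in the previous proof, more than $q/8$ scans of a round are inaccurate with probability at most $2^qe^{-q\Lambda_q/32}\le e^{-L}$. There are $\log_2R\le h+9$ rounds. Assume that this happens in none of them.

Suppose that at the start of a round, at most $q/4$ items have a score above some number $s$. Then at least $5q/8$ items have $\hat\sigma\le s+\alpha_0$, and so every item that is kept satisfies this inequality. A kept item whose scan was accurate has score at most $s+2\alpha_0$. Thus at most $q/8$ kept items, a quarter of the new list, have a score above $s+2\alpha_0$.

We start with $s=-1/5$. After $\log_2R$ rounds, at most a quarter of the items have a score above $-1/5+2\alpha_0\log_2R=-1/10$. The list then has a single item, so its score is at most $-1/10$.

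\begin{thebibliography}{99}
\bibitem{AM} O. Avner and S. Mannor, ``Multi-user communication networks: A coordinated multi-armed bandit approach,'' arXiv:1808.04875, 2018.
\bibitem{DH} S. J. Darak and M. K. Hanawal, ``Multi-player multi-armed bandits for stable allocation in heterogeneous ad-hoc networks,'' arXiv:1812.11651, 2018.
\bibitem{BL} I. Bistritz and A. Leshem, ``Distributed multi-player bandits -- a Game of Thrones approach,'' in \emph{NeurIPS}, 2018.
\bibitem{Tib} H. Tibrewal, S. Patchala, M. K. Hanawal and S. J. Darak, ``Multiplayer multi-armed bandits for optimal assignment in heterogeneous networks,'' arXiv:1901.03868, 2019.
\bibitem{BKMP} E. Boursier, E. Kaufmann, A. Mehrabian and V. Perchet, ``A practical algorithm for multiplayer bandits when arm means vary among players,'' in \emph{AISTATS}, 2020.
\bibitem{Shi} C. Shi, W. Xiong, C. Shen and J. Yang, ``Heterogeneous multi-player multi-armed bandits: Closing the gap and generalization,'' in \emph{NeurIPS}, 2021.
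\bibitem{KL} F. Kong and S. Li, ``Player-optimal stable regret for bandit learning in matching markets,'' in \emph{SODA}, 2023.
\bibitem{WL} Z. Wang and S. Li, ``Optimal analysis for bandit learning in matching markets with serial dictatorship,'' arXiv:2512.06758.
\bibitem{SBS} A. Sankararaman, S. Basu and K. A. Sankararaman, ``Dominate or delete: Decentralized competing bandits in serial dictatorship,'' in \emph{AISTATS}, 2021.
\bibitem{Xu} L. Xu, G. Ma, P. Weng and Z. Xia, ``Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits,'' arXiv:2609.19963, 2026.
\bibitem{HRZ} H. Hosseini, S. Roy and D. Zhang, ``Putting Gale \& Shapley to work: Guaranteeing stability through learning,'' arXiv:2410.04376, 2024.
\bibitem{AGD} A. Athanasopoulos, A.-M. George and C. Dimitrakakis, ``Probably correct optimal stable matching for two-sided markets under uncertainty,'' arXiv:2501.03018, 2025.
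\bibitem{PBJ} T. Pagare, A. Bandyopadhyay and S. Juneja, ``Optimal algorithms for bandit learning in matching markets,'' arXiv:2509.14466, 2025.
\bibitem{Lin} S. Lin, ``Bandit learning in housing markets,'' arXiv:2511.12629, 2025.
\bibitem{AZ} Z. Allen-Zhu, ``How to make the gradients small stochastically: Even faster convex and nonconvex SGD,'' arXiv:1801.02982, 2018.
\bibitem{Ald} D. Aldous, ``Minimization algorithms and random walk on the $d$-cube,'' \emph{Annals of Probability}, vol. 11, 1983.
\bibitem{EMM} E. Even-Dar, S. Mannor and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{JMLR}, vol. 7, 2006.
\bibitem{Cap} J. Capetanakis, ``Tree algorithms for packet broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{BP} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.
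\bibitem{KCG} E. Kaufmann, O. Capp\'e and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{JMLR}, vol. 17, 2016.
\bibitem{BMRS} A. Beynier, N. Maudet, S. Rey and P. Shams, ``Swap dynamics in single-peaked housing markets,'' \emph{Autonomous Agents and Multi-Agent Systems}, vol. 35, 2021.
\bibitem{AS} A. Abdulkadiro\u{g}lu and T. S\"onmez, ``Random serial dictatorship and the core from random endowments in house allocation problems,'' \emph{Econometrica}, vol. 66, 1998.
\end{thebibliography}

\end{document}
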